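# How Much Can a Sub-Cluster Borrow? A Sharp Threshold for Subspace Clustering from Retrieved Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Hannig and Mukherjee cluster a union of subspaces by sampling a few points, retrieving their nearest neighbors from the full dataset, and learning only from what was retrieved. We determine how much this strategy can gain in their model, with $N$ points near $K$ random $d$-dimensional subspaces of $\mathbb R^D$ at a fixed noise level $\sigma$. When $\log D\ll\log N\le D^{o(1)}$, beating random guessing has a sharp threshold at
$$Q^*=K^2d^2\sigma^4\,\frac{D\log D}{2\log N}$$
retrieved points. The lower bound allows arbitrary similarity functions, full adaptivity and unlimited computation. Inner products attain it. With a budget $\omega Q^*=o(D)$, where $\omega\to\infty$, the optimal number of rounds is $(1+o(1))\log D/\log\omega$. In particular, sub-clusters built in a bounded number of rounds need $\Omega(D)$ points, the same order as a uniform subsample.

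## 1 Introduction

Subspace clustering groups high dimensional observations according to the low dimensional subspaces near which they lie. On a large dataset it is natural to learn from a small part of the data and then classify the rest. A uniform subsample learns nothing from the points it leaves out. The sub-cluster algorithm (SBSC) of Li, Hannig and Mukherjee (2018) therefore adds to each sampled point its nearest neighbors in the whole dataset. Each neighbor has won a competition among $N$ candidates, so it may be much more informative than a random point. This paper asks how much more.

### 1.1 Related Work

Neighborhoods for subspace clustering have been built by thresholding inner products (Heckel and Bölcskei, 2015) and by greedy selection (Dyer et al., 2013; Park et al., 2014). Later guarantees allow constant affinity between subspaces (Li and Gu, 2021; Wang et al., 2022). Liu et al. (2026) bound the covariance of data-dependent subsets and apply this to noisy $K$-subspaces. These guarantees concern methods that cluster all $N$ points jointly. Among sampling methods, Peng et al. (2013) use a uniform subsample. Li et al. (2018) prove that sub-clusters are pure and correctly ordered by distance, under conditions that include $\sigma=O(D^{-1/2})$. They suggest trying other similarities, distances and classifiers, but do not bound the possible gain.

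The closest lower bounds concern other forms of access. Simchowitz et al. (2018) and Kacham and Woodruff (2023) show that the overlap with a planted spike grows at most geometrically under matrix-vector products and linear measurements. We follow their plan of controlling the overlap round by round. Their answers are Gaussian, whereas ours maximize an arbitrary function over a dataset. Diakonikolas et al. (2025) show that a pool of $N$ points reduces the label complexity of general halfspaces by at most a factor $\log N$, up to other logarithmic factors. Black and So (2026) reconstruct a worst-case point set from nearest-neighbor queries. We know of no earlier result that determines the statistical value of retrieved neighbors for subspace clustering, even in order of magnitude.

### 1.2 Contribution

We find the number of retrieved points, and the number of rounds, at which clustering becomes possible. Both leading constants are exact.

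The comparison with uniform sampling is simple. After scaling, the data covariance has spikes of size $\theta=1/(Kd\sigma^2)$. In the Gaussian spiked model, PCA needs $D/\theta^2$ uniform samples (Paul, 2007). Against this benchmark, one optimally retrieved point is worth $2\log N/\log D$ random points. No choice of similarity, distance or classifier does better. Moreover, an unbounded gain requires both a superpolynomial dataset and an unbounded number of rounds.

The lower bound has two main steps. We first use the coupling of Föllmer (1985), in the form presented by Lehec (2013), to write any retrieved point as a random point displaced by about $\sqrt{2\log N}$. We then perturb the unknown subspace in a direction chosen to cancel the contribution of the random points. What remains is the contribution of the displacements, with its exact constant.

### 1.3 Paper Organization

Section 2 defines retrieval procedures and gives our algorithm. Section 3 contains the model, the assumptions and the theorems. Section 4 concludes. The proofs are in Appendix A.

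### 1.4 Notation

The subspace $\mathcal S_k$ has orthonormal basis $U_k\in\mathbb R^{D\times d}$ and projection $P_k$, and $U=[U_1,\dots,U_K]$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The standard Gaussian measure on $\mathbb R^D$ is $\gamma$. We set
$$L=\log N,\quad \lambda=\frac1{d\sigma^2},\quad \theta=\frac\lambda K,\quad \tau=\frac{\lambda}{1+\lambda},\quad Q^*=\frac{D\log D}{2\theta^2L}.$$
Positive constants $c,C$ depend only on fixed parameters and may change from line to line. A quantity is *negligible* if it is $O(N^{-A})$ for every fixed $A$.

## 2 The Algorithm for Retrieval Based Subspace Clustering

Each data point $y_i$ is a unit vector. It carries an independent uniform tag $t_i\in[0,1]$, which represents its position in a shuffled file.

**Definition 1.** A *request* $(h,m)$ consists of a measurable score $h(y,t)$ and a positive integer $m$. It returns the $m$ highest scoring tagged points among those not retrieved in earlier rounds, with ties broken by tag. A *$(Q,r)$-procedure* makes at most $r$ rounds of requests, whose sizes $m$ sum to at most $Q$, and then outputs a classifier $\hat c:\mathbb S^{D-1}\to\{1,\dots,K\}$. The requests of a round may depend arbitrarily on the answers of earlier rounds and on internal randomness.

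SBSC is an $(n(d_{\max}+1),2)$-procedure. It samples $n$ points using the score $t$, and then retrieves $d_{\max}$ neighbors of each. This remains true with any pairwise similarity, any distance between sub-clusters and any final classifier. The definition excludes scores computed by optimizing over unretrieved data, as in the lasso and direction search variants of SBSC.

Our algorithm divides the tags into $D$ intervals of equal length, called blocks. A *probe* at a unit vector $x$ retrieves the point $y$ maximizing $|\langle x,y\rangle|$ in the next unused block, and records $z=\sqrt D\,\mathrm{sign}(\langle x,y\rangle)\,y$. A probe is a request of size one, and several probes at $x$ form a sub-cluster of $x$.

**Algorithm 1 (Iterated sub-clusters).** The inputs are $m,r_1,r_2$. Put $m'=\lceil D\sqrt{\log D}/L\rceil$.

*Stage 1: Approach the sum of the subspaces.*

1. Start from any unit vector $x_0$. For $0\le j<r_1$, make $m$ probes at $x_j$ and let $x_{j+1}$ be the normalization of
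$$x_j+\frac{\theta\sqrt{2L}}{D}\sum_{i=1}^m(I-x_jx_j^T)z_i.\tag{1}$$
2. Let $x$ be the $x_j$ whose first probe has the largest value of $\langle x_j,z\rangle$.

*Stage 2: Enter one subspace and classify.*

3. Repeat $r_2$ times: make $m'$ probes at $x$, compute the best rank-$K$ approximation of $[z_1,\dots,z_{m'}]$, and replace $x$ by a uniformly chosen column of it, normalized.
4. Set $\hat c(y)=1$ if $\tau D\langle x,y\rangle^2>\log(1+\lambda)$, and $\hat c(y)=2$ otherwise.

Step 1 is a form of mean shift (Fukunaga and Hostetler, 1975). The retrievals scan each data point at most once.

## 3 Clustering Accuracy

### 3.1 Model Specification

We use the model of Li et al. (2018) with $N/K$ independent points per cluster. After rescaling, a point of cluster $k$ is the normalization of
$$\sqrt\lambda\,U_ka+e,\qquad a\sim\mathcal N(0,I_d),\quad e\sim\mathcal N(0,I_D).$$
Before normalization, its density with respect to $\gamma$ is
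$$\ell_k(y)=(1+\lambda)^{-d/2}\exp\big(\tau|U_k^Ty|^2/2\big).$$

**Definition 2.** With $y^{(k)}$ a fresh point of cluster $k$, the accuracy of $\hat c$ is
$$\mathrm{acc}(\hat c)=\max_\pi\frac1K\sum_k\mathbb P\big[\hat c(y^{(k)})=\pi(k)\mid \hat c,U\big],$$
where $\pi$ ranges over permutations. It is always at least $1/K$.

### 3.2 Theoretical Properties

#### 3.2.1 Assumptions

* **A1.** The parameters $K\ge2$, $d$ and $\sigma>0$ are fixed, $D\to\infty$, $N\ge D^3$ and $\log N=D^{o(1)}$.
* **A2.** The subspaces are independent and uniformly distributed.
* **A3.** We have $\log N/\log D\to\infty$ and $\max_{k\ne l}\|U_k^TU_l\|\to0$.

A1 keeps the noise per coordinate fixed, which goes beyond the range covered by Li et al. Classification with known subspaces remains accurate when $\sigma$ is small, so the difficulty lies in learning them. Under A2 the subspaces are asymptotically orthogonal with probability tending to one. Thus the lower bound does not rely on small angles, and the upper bound applies to the same instances. The first part of A3 says that $Q^*=o(D)$.

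#### 3.2.2 Main Results

**Theorem 1.** Assume A1 and A2, fix $\varepsilon\in(0,1)$, and let $Q=o(D)$. Suppose that either

* (a) $Q\le(1-\varepsilon)Q^*$ and $r$ is arbitrary, or
* (b) $Q=\omega Q^*$ with $\omega\to\infty$, and $r\le(1-\varepsilon)\log D/\log\omega$.

Then every $(Q,r)$-procedure has $\mathbb E\,\mathrm{acc}(\hat c)\to1/K$.

Let $\Delta>0$ be the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(0,1+\lambda)$.

**Theorem 2.** Assume A1 and A3, and fix $\varepsilon\in(0,1)$. With suitable inputs and with probability tending to one, Algorithm 1 achieves
$$\max_k|P_kx|^2\ge1-\varepsilon,\qquad \mathrm{acc}(\hat c)\ge\frac{1+\Delta}K-\varepsilon,$$
within either of the following budgets:

* (a) $(1+\varepsilon)Q^*$ points and $O(\log D)$ rounds;
* (b) $\omega Q^*$ points and $(1+\varepsilon)\log D/\log\omega$ rounds, for any $\omega\to\infty$ with $\omega Q^*\le D$.

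Since $\Delta\to1$ as $\sigma\to0$, for two clusters and small $\sigma$ the attainable accuracy jumps from one half to nearly one at $Q^*$.

The threshold has a short explanation. A starting direction has squared overlap of order $1/D$ with the subspaces. A round of $m$ points can multiply this by $1+2\theta^2Lm/D$, and the overlap must reach constant order.

**Corollary 1.** Under A1 and A2, every $(Q,r)$-procedure with $Q=o(D)$ and $r\le(1-\varepsilon)\log D/\log\log N$ has $\mathbb E\,\mathrm{acc}(\hat c)\to1/K$. This includes SBSC whenever $n(d_{\max}+1)=o(D)$.

*Proof.* Pass to a subsequence. If $Q\le Q^*/2$, use Theorem 1(a). Otherwise enlarge $Q$ so that $\omega\to\infty$ while $Q=o(D)$. Then $\omega\le\log N$ eventually, and Theorem 1(b) applies. ∎

For comparison, $O(D)$ uniform points already beat chance. Their leading $Kd$ principal components approximate $\sum_k\mathcal S_k$ to any prescribed constant accuracy. With constant probability, a random direction in that span has projections on $\mathcal S_1$ and $\mathcal S_2$ whose lengths differ by a constant. Step 4 then has a constant advantage.

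## 4 Conclusion

At a fixed noise level, sub-clusters can borrow a factor $2\log N/\log D$ from the dataset. Obtaining it requires rebuilding them around improved directions, and the inner product is already an optimal similarity for this purpose. We have not determined the leading constant for polynomial $N$, where Theorem 1 gives the order $D$. We also leave open growing $d$, and the budget needed to reach Bayes optimal accuracy.

## Appendix A. Proofs of Main Theorems

We use the following standard facts.

* **F1** (Chikuse, 2003). If $p+d\le D$, the top $p\times d$ block $X$ of a uniform orthonormal $D\times d$ matrix has density proportional to $\det(I-X^TX)^{(D-p-d-1)/2}$ on $\{\|X\|<1\}$.
* **F2** (Chikuse, 2003). For invertible $B$, the map $\mathcal S\mapsto B\mathcal S$ on $d$-dimensional subspaces has Jacobian $|\det B|^d\det(W^TB^TBW)^{-D/2}$ with respect to uniform measure. Here $W$ is an orthonormal basis of $\mathcal S$.
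* **F3** (Brascamp and Lieb, 1976). A density $e^{-\Phi}$ on a convex set, with $\nabla^2\Phi\succeq\kappa I$, has covariance at most $I/\kappa$.
* **F4** (Burkholder, 1988; Pinelis, 1994). A sum $M$ of Euclidean martingale differences $d_i$ satisfies $\|M\|_{L^p}\le p(\sum\|d_i\|_{L^p}^2)^{1/2}$ for $p\ge2$. If $|d_i|\le b_i$, then $\mathbb P[|M|\ge u]\le2\exp(-u^2/(2\sum b_i^2))$.
* **F5** (Davidson and Szarek, 2001). For $n\le D$, the singular values of a standard Gaussian $D\times n$ matrix lie within $\sqrt n+u$ of $\sqrt D$ with probability at least $1-2e^{-u^2/2}$.

Symbols introduced for one theorem are local to its proof.

### A.1 Lemmas for Theorem 1

**Lemma 1.** If a probability density $f$ with respect to $\gamma$ is at most $M$, there is a coupling of $g\sim\gamma$ and $y\sim f\gamma$ such that
$$\mathbb E\exp\big(a(1-a)|y-g|^2/2\big)\le M^a\qquad(0<a<1).$$

*Proof.* We use Föllmer's construction. Weight the law of a Brownian path $(X_s)_{s\le1}$ by $f(X_1)$. Put $F_s(x)=\int f(x+\sqrt{1-s}\,z)\,d\gamma(z)$, $u_s=\nabla\log F_s(X_s)$ and $V_s=\int_0^s|u|^2$. By Girsanov's theorem, $B_s=X_s-\int_0^su$ is a Brownian motion under the weighted law. Itô's formula gives
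$$\int_0^su\,dB+\tfrac12V_s=\log F_s(X_s)\le\log M\qquad(s<1).$$
Hence $\exp(-a\int_0^su\,dB-a^2V_s/2)\ge M^{-a}\exp(a(1-a)V_s/2)$. The left side has expectation at most one. Let $s\uparrow1$, and take $g=B_1$ and $y=X_1$, so that $|y-g|^2\le V_1$. ∎

**Lemma 2.** Let $G$ be a $D\times n$ matrix with $n=o(D)$ and $\|G\|^2\le(1+o(1))D$. Let $W$ have density proportional to $\exp(\tau\|G^TW\|_F^2/2)$ with respect to the uniform law on orthonormal $D\times d$ matrices. Put $\kappa=(1-\tau)D/2$. For large $D$ and every unit vector $x$,
$$\mathbb E\exp(\kappa|W^Tx|^2/4)\le2^{d/2}.$$

*Proof.* Rotate so that $x$ and the columns of $G$ lie in the first $p=n+1$ coordinates. The function
$$-\log\det(I-X^TX)-\|X\|_F^2=\sum_{j\ge2}\mathrm{tr}\,(X^TX)^j/j$$
is convex. By F1, the top block of $W$ has an even density whose negative logarithm has Hessian at least $D-p-d-1-\tau\|G\|^2\ge\kappa$. Applying F3 to its exponential tilts gives $\mathbb E e^{\langle b,W^Tx\rangle}\le e^{|b|^2/(2\kappa)}$. Average this over $b\sim\mathcal N(0,\kappa I_d/2)$. ∎

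We next replace the procedure by an experiment with an explicit likelihood. Until the end of Section A.2, $y$ denotes an unnormalized point, which only gives the procedure more information. The bases $U_k$ are independent and uniform.

**Parameters.** Put $\beta=\varepsilon/4$, and fix $\delta\in(0,1/4)$ with
$$(1+\delta)^3(1+2\delta)(1-\varepsilon)<1-2\beta.$$
Since $Q^*=D^{1-o(1)}$, we may assume $Q\ge D^{1-\beta/2}$. We may also assume $r\le Q$. In case (a), put $J=\lceil(1+2\delta)Q/\delta\rceil$. In case (b), put $J=\lceil\omega'Q\rceil$, where $\omega'\to\infty$ so slowly that $J=o(D)$ and $\log\omega'=o(\log\omega)$.

**Poisson data.** Generate a Poisson number of points in each cluster, with mean $(1+D^{-5/4})N/K$. Since $N\ge D^3$, with probability $1-o(1)$ we obtain the original dataset by deleting uniformly at most a fraction $2D^{-5/4}$ of each cluster. A run on the larger dataset retrieves a deleted point with probability at most $2QD^{-5/4}=o(1)$. Otherwise the two runs coincide. After renaming $N$, we may therefore assume that cluster $k$ is a Poisson process with intensity $(N/K)\ell_k\,\bar\gamma$, where $\bar\gamma=\gamma\otimes\mathrm{Unif}[0,1]$.

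**Cells.** We answer requests by exploring regions of $\mathbb R^D\times[0,1]$. For a request $(h,m)$, order the region not explored in earlier rounds by score and tag. Ties have measure zero, so it can be cut into consecutive *cells* of $\bar\gamma$-measure $\delta/N$. Open these in order, revealing their points, until $m$ of them have been found occupied. Together with the points already known, this determines the answer.

In case (a), we treat every request as a separate round of exploration. This still determines the original answers and uses at most $Q$ rounds. In both cases we halt after $J$ openings in total. The first $J$ cells of each request are its *candidates*.

Let $\nu_{\mathcal C}$ be $\bar\gamma$ conditioned on a cell $\mathcal C$. Lemma 1, with $M=N/\delta$, gives a law $\Gamma_{\mathcal C}$ of $(g,y,t)$ with $g\sim\gamma$ and $(y,t)\sim\nu_{\mathcal C}$. Write $v=y-g$.

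**Three laws.** Let each opening of $\mathcal C$ produce a fresh Poisson process of *outcomes* $(k,g,y,t)$, with intensity
$$\frac\delta K\ell_k(y)\Gamma_{\mathcal C}\ \text{ under }\mathbb P,\qquad \frac\delta K\ell_k(g)\Gamma_{\mathcal C}\ \text{ under }\mathbb P',\qquad \frac\delta K\Gamma_{\mathcal C}\ \text{ under }\mathbb P_0.$$
An outcome counts as a data point if $(y,t)$ lies in no previously opened cell. Under $\mathbb P$ this reproduces the exploration of the Poisson dataset. Under $\mathbb P'$, given $U$, the pairs $(k,g)$ are ordinary independent labeled samples.

The transcript $T_j$ contains all outcomes of rounds $1,\dots,j$ and the procedure's randomness. A vector is *observable* if it is computed from $T_j$ and independent randomness. It is *blind* if this computation does not use the labels $k$. The choice of cells never uses the labels.

**The overlap bound.** Let $n_j$ be the number of openings in round $j$. Define
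$$\alpha=\frac{2(1+\delta)^3\delta\theta^2L}{D},\qquad q_1=D^{\beta-1},\qquad q_{j+1}=(1+\alpha n_j)q_j.$$
For large $D$ and all $j$,
$$\alpha\sum_{i\le j}n_iq_i\le q_{j+1}\le D^{-\beta}.\tag{2}$$
The first inequality telescopes. For the second, in case (a) we have $\alpha J\le(1-2\beta)\log D$. In case (b), $\alpha J=O(\omega\omega'\log D)$. Concavity, and monotonicity in $r$, then give
$$\sum_i\log(1+\alpha n_i)\le r\log(1+\alpha J/r)\le(1-\varepsilon+o(1))\log D.$$

Call round $j$ *regular* if each of its candidates satisfies
$$\Gamma_{\mathcal C}\big[\,|U^Tv|^2>q_j|v|^2\big]\le e^{-L^2}.\tag{3}$$
This is determined by $(U,T_{j-1})$. Our goal is to prove that all rounds are regular.

When a label $k$ is understood, write $\bar x=U_k^Tx$ for any vector $x$. An outcome in round $j$ is *good* if $|v|\le L$, $|\bar g|\le L$ and $|U^Tv|^2\le q_j|v|^2$. Otherwise it is *bad*. Put $\rho=\ell_k(y)/\ell_k(g)$.

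**Lemma 3.** For every candidate in a regular round $j$, and every $k$:

1. Bad outcomes contribute a negligible amount to the integral of any fixed polynomial in $|g|,|y|$, under the intensities of both $\mathbb P$ and $\mathbb P'$.
2. On good outcomes, $|\rho-1|\le C\sqrt{q_j}\,|v|(1+|\bar g|)=o(1)$.
3. We have $\int|v|^2\ell_k(g)\,d\Gamma_{\mathcal C}\le(2+o(1))L$ and $\int|v|^4\ell_k(g)\,d\Gamma_{\mathcal C}\le CL^2$.

*Proof.* Lemma 1, Gaussian tails and (3) give $\Gamma_{\mathcal C}[\text{bad}]\le e^{-cL^2}$. Fix $p\in(1,1/\tau)$. In $L^p(\Gamma_{\mathcal C})$, the norm of $\ell_k(g)$ is bounded and that of $\ell_k(y)$ is $O(N)$. Fixed moments of $|g|$ and $|y|$ are polynomial in $N$. Hölder's inequality proves part 1.

Part 2 follows from $\log\rho=\tau(\langle\bar g,\bar v\rangle+|\bar v|^2/2)$, (2) and $L=D^{o(1)}$.

For fixed $a\in(0,1)$, Lemma 1 shows that the excess of $|v|^2$ over $2\log(N/\delta)/(1-a)$ has a uniform exponential tail. By Hölder's inequality this remains true under the weight $\ell_k(g)$. Taking $a$ arbitrarily small proves part 3. ∎

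Fix $j\ge0$, and put $q=q_{j+1}$ and $H=Dq$. Thus $D^\beta\le H\le D^{1-\beta}$. Index the outcomes in $T_j$ by $i=1,\dots,n$, and let $G,V$ have columns $g_i,v_i$. Let $G_k,V_k$ keep only the columns with label $k$. Write $\Lambda=d\mathbb P/d\mathbb P'$ for the likelihood ratio of $(U,T_j)$, and set
$$M_k=\sum_{i:k_i=k}v_i\bar y_i^T-\frac\delta K\sum_{\mathcal C}\int v\bar y^T\ell_k(y)\,d\Gamma_{\mathcal C}.$$
Sums over $\mathcal C$ run over the openings in $T_j$. Let $\mathcal E_j$ be the event that rounds $1,\dots,j$ are regular, all their outcomes are good, and
$$\|U^TV\|_F^2\le\frac{H}{(1+\delta)\theta^2},\tag{4}$$
$$\log\Lambda\le CH,\tag{5}$$
$$n\le J,\qquad\|G^TG-DI\|\le C\sqrt{JD},\tag{6}$$
$$\sum_i|U_{k_i}^Tg_i|^2\le CJ,\qquad\max_k\|M_k\|_F\le L^7\sqrt D.\tag{7}$$

**Lemma 4.** The $\mathbb P$-probability that rounds $1,\dots,j$ are regular but $\mathcal E_j$ fails is negligible, uniformly in $j$.

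*Proof.* Condition on $U$ and stop before the first irregular round. By Lemma 3, a bad outcome has negligible probability.

Let $X$ be the sum of $|v|^2$ over the good outcomes of one opening. The Poisson exponential formula and Lemma 3 give
$$\mathbb E[e^{X/L^3}\mid\text{past}]\le\exp\big(2(1+\delta)\delta L/L^3\big).$$
Outside probability $J^2e^{-L^2}$, every run of $b$ consecutive openings therefore contributes at most $2(1+\delta)\delta Lb+L^5$. The weights $q_i$ are nondecreasing, so summation by parts gives
$$\|U^TV\|_F^2\le2(1+\delta)\delta L\sum_{i\le j}n_iq_i+L^5q.$$
By (2), this is at most $H/((1+\delta)^2\theta^2)+o(H)$. This proves (4).

Let $\mu$ be the $\mathbb P'$-intensity of an opening in round $i$. The opening multiplies $\Lambda$ by $R=e^{-\int(\rho-1)d\mu}\prod\rho$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\mathbb E[R\,\mathbf 1_{\text{all good}}\mid\text{past}]\le\exp\Big(\int_{\text{good}}(\rho-1)^2d\mu+\mu[\text{bad}]\Big)\le e^{CLq_i}.$$
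The maximal inequality for nonnegative supermartingales gives $\log\Lambda\le CL\sum_{i\le j}n_iq_i+L^2$ outside a negligible event. With (2), this proves (5).

Under $\mathbb P'$, the count $n$ is dominated by a Poisson variable of mean $\delta J$. The matrix of the first $J$ independent samples is a standard Gaussian matrix plus a matrix with squared Frobenius norm $\lambda\chi^2_{dJ}$. By F5 and chi-square tails, (6) and the first bound in (7) fail with $\mathbb P'$-probability at most $e^{-cJ}$. On (5), the corresponding $\mathbb P$-probability is at most $\exp(CD^{1-\beta}-cJ)$, which is negligible.

Finally, restrict both terms of $M_k$ to good outcomes. This changes the integrals negligibly. It gives a martingale whose increments have $L^p$ norm at most $Cp(\log N)^2$. Apply F4 and Markov's inequality with $p=(\log N)^2$. ∎

The next lemma bounds overlaps up to a constant. It also shows that a blind vector cannot sort the outcomes by label. Its second part uses a truncated second moment, as in Banks et al. (2018).

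**Lemma 5.** Let $w$ be observable, and let $x$ be a blind unit vector. Put
$$w_k=\sum_i\big(\mathbf 1_{\{k_i=k\}}-1/K\big)\langle g_i,x\rangle v_i.$$
On $\mathcal E_j$, outside $\mathbb P$-probability $Ce^{-D^\beta}$,
$$|U^Tw|\le C\sqrt q\,|w|\qquad\text{and}\qquad|w_k|\le D^{1-\beta/4}.$$

*Proof.* Under $\mathbb P'$, the likelihood of $U$ relative to $\mathbb P_0$ is $Z_U=\prod_i\ell_{k_i}(g_i)$. Given a transcript satisfying (6), the $U_k$ are therefore independent and obey Lemma 2. The conditional probability that $|U^Tw|>C_1\sqrt q\,|w|$ is at most $Ce^{-cC_1^2H}$. By (5), passing to $\mathbb P$ costs a factor $e^{CH}$. Since $H$ is determined by $T_j$, a large $C_1$ proves the first claim.

For the second, let $Z$ be the average of $Z_U$ over the prior. On (6), Lemma 2 shows that two independent draws $U,U'$ from the $\mathbb P'$-posterior satisfy
$$\sum_k\|U_k^TU_k'\|_F^2\le C/D$$
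with probability at least $1/2$. Thus $Z^2$ is at most twice the integral of $Z_UZ_{U'}$ over such pairs under the prior. For each such pair,
$$\int\ell_k\ell_k'\,d\gamma=\det\big(I-\lambda^2U_k^TU_k'U_k'^TU_k\big)^{-1/2}\le1+C/D.$$
Applying the Poisson exponential formula at each opening gives $\mathbb E_0Z_UZ_{U'}\le e^{CJ/D}$. Consequently $\mathbb P'[\mathcal B]\le C\,\mathbb P_0[\mathcal B]^{1/2}$ for every event $\mathcal B$ that is determined by $(T_j,x)$ and implies (6).

Take $\mathcal B$ to be the event that (6) holds, all $|v_i|\le L$, and $|w_k|>D^{1-\beta/4}$. Under $\mathbb P_0$, the labels are independent and uniform given $x$ and the rest of the transcript. The first two conditions imply $\sum_i\langle g_i,x\rangle^2|v_i|^2\le2DL^2$. Hence F4 gives $\mathbb P_0[\mathcal B]\le\exp(-D^{1-\beta/2-o(1)})$. Taking a square root and multiplying by $\exp(CD^{1-\beta})$ proves the claim. ∎

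For blind vectors, we now replace the constant in Lemma 5 by one.

**Lemma 6.** Every blind unit vector $x$ satisfies $\mathbb P[\mathcal E_j,\ |U^Tx|^2>q]\le Ce^{-L^3}$.

*Proof.* We work on $\mathcal E_j$ and apply Lemma 5 to a bounded number of vectors. Fix $k$ and define
$$e=x+\frac\lambda DG_kG_k^Tx,\qquad e_\perp=(I-P_k)e,\qquad s=D^{-\beta/2},\qquad B=I-s\,ex^T.$$
Then $|e|\le C$ and $|\bar x|,|\bar e|\le C\sqrt q$. If (6) fails, set $B=I$. In this way $B$ is always invertible and is determined by $(T_j,x)$.

**Step 1: Perturbing the subspace.** Under $\mathbb P$, the posterior density of $\mathcal S_k$ is proportional to
$$\mathcal L(\mathcal S_k)=\prod_{i:k_i=k}\ell_k(y_i)\cdot\exp\Big(-\frac\delta K\sum_{\mathcal C}\int\ell_k\,d\nu_{\mathcal C}\Big).$$
Let $\mathcal J$ be the Jacobian in F2. By change of variables, $\mathcal J\,\mathcal L(B\mathcal S_k)/\mathcal L(\mathcal S_k)$ has posterior mean one. Outside probability $e^{-L^3}$, we thus have
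$$\log\mathcal J+\log\mathcal L(B\mathcal S_k)-\log\mathcal L(\mathcal S_k)\le L^3=o(sH).\tag{8}$$

Since $U_k^TB^TBU_k=I-s(\bar e\bar x^T+\bar x\bar e^T)+O(s^2q)$,
$$\log\mathcal J=sD\langle\bar x,\bar e\rangle+o(sH).$$
The projection onto $B\mathcal S_k$ is $\tilde P=BU_k(U_k^TB^TBU_k)^{-1}U_k^TB^T$. The same expansion gives
$$|\tilde Py|^2-|P_ky|^2=-2s\langle\bar x,\bar y\rangle\langle e_\perp,y\rangle+O\big(s^2q(|\bar y|^2+\langle e,y\rangle^2)\big).$$
Summed over the outcomes, the remainder is at most $Cs^2q\|G+V\|^2\le s^2qD^{1+o(1)}=o(sH)$.

For the integrals in $\mathcal L$, first restrict to $|\bar y|^2+\langle e,y\rangle^2\le L^2$. There, linearizing the new density has error $O(s^2qL^4)\ell_k(y)$. Each cell has $\int\ell_k\,d\nu_{\mathcal C}=1+o(1)$ by Lemma 3, so the total error is $o(sH)$. On the complement, the old density, the new density and the linear term all contribute negligibly. Indeed, $\nu_{\mathcal C}\le(N/\delta)\bar\gamma$, and both densities define Gaussians of bounded covariance.

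Dividing (8) by $s$ now gives
$$D\langle\bar x,\bar e\rangle\le\tau\langle\bar x,\Xi\rangle+o(H),\tag{9}$$
where
$$\Xi=\sum_{i:k_i=k}\bar y_i\langle e_\perp,y_i\rangle-\frac\delta K\sum_{\mathcal C}\int\bar y\langle e_\perp,y\rangle\ell_k(y)\,d\Gamma_{\mathcal C}.$$

**Step 2: Evaluating $\Xi$ up to $o(D\sqrt q)$.** Split $\langle e_\perp,y\rangle$ using $y=g+v$. The terms containing $\langle e_\perp,v\rangle$ sum to $M_k^Te_\perp$. This is $o(D\sqrt q)$ by (7).

For the remaining integrals, note that $\int\bar g\langle e_\perp,g\rangle\ell_k(g)\,d\Gamma_{\mathcal C}=0$ because $e_\perp\perp\mathcal S_k$. On good outcomes of round $i$,
$$|\rho\bar y-\bar g|\le C\sqrt{q_i}\,|v|(1+|\bar g|^2).$$
By Lemma 3 and the Cauchy–Schwarz inequality, each such integral has norm at most $C\sqrt{Lq_i}$. Moreover,
$$n_i\sqrt{q_i}=\frac{q_{i+1}-q_i}{\alpha\sqrt{q_i}}\le\frac{2\sqrt{1+\alpha J}}\alpha\big(\sqrt{q_{i+1}}-\sqrt{q_i}\big).$$
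The integrals therefore total at most $CD\sqrt q\,(L^{-1/2}+\sqrt{J/D})=o(D\sqrt q)$.

In the remaining sum, replacing $e_\perp$ by $e$ costs at most $|\bar e|\sum_{k_i=k}|\bar y_i||\bar g_i|\le CJ\sqrt q$, by (7). Hence
$$\Xi=U_k^T(G_k+V_k)G_k^Te+o(D\sqrt q).$$
By (6), $G_k^Te=(1+\lambda)G_k^Tx+\psi$, where $\psi$ is observable and $|\psi|\le C\sqrt J$. Lemma 5 bounds $U_k^TG_k\psi$ by $o(D\sqrt q)$, and (4) does the same for $U_k^TV_k\psi$. Since $\tau(1+\lambda)=\lambda$,
$$\tau\Xi=\lambda U_k^TG_kG_k^Tx+\lambda U_k^TV_kG_k^Tx+o(D\sqrt q).$$

**Step 3: Cancellation.** By the choice of $e$, we have $D\bar e=D\bar x+\lambda U_k^TG_kG_k^Tx$. Thus (9) becomes
$$D|\bar x|^2\le\lambda\langle\bar x,U_k^TV_kG_k^Tx\rangle+o(H).$$
Now $V_kG_k^Tx=K^{-1}VG^Tx+w_k$. The two parts of Lemma 5 together give $|U_k^Tw_k|=o(D\sqrt q)$. Summing over $k$ and using (4) and (6), we obtain
$$D|U^Tx|^2\le\theta\,|U^Tx|\,\|U^TV\|_F\|G\|+o(H)\le D|U^Tx|\sqrt{\frac q{1+\delta}}+o(Dq).$$
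It follows that $|U^Tx|^2\le q/(1+\delta)+o(q)<q$. ∎

### A.2 Proof of Theorem 1

**Step 1: All rounds are regular.** Draw $v$ from $\Gamma_{\mathcal C}$ for a candidate of round $j+1$. When $v\neq0$, its direction is a blind unit vector. By Lemma 6 and Markov's inequality, the probability that $\mathcal E_j$ holds and this candidate violates (3) is at most $Ce^{L^2-L^3}$. There are at most $QJ$ candidates per round and at most $Q$ rounds. Apply Lemma 4 and a union bound over the first irregular round. With probability $1-o(1)$, every round is regular and $\mathcal E_j$ holds for every $j$.

**Step 2: The limit of $J$ openings is not reached.** By Lemma 3, a candidate in a regular round is occupied with probability at least $p=\delta(1-\delta)$. Given $U$ and the earlier rounds, these events are independent across the cells of one request.

In case (a), all opened cells are disjoint and at most $Q$ are occupied. Since $Jp\ge(1+\delta/2)Q$, a binomial tail bound shows that $J$ openings are reached with probability $o(1)$. In case (b), the expected number of openings in regular rounds is at most $Q/p=o(J)$, and Markov's inequality applies. With probability $1-o(1)$, the experiment therefore reproduces the whole procedure. If it halts early, let it output a constant classifier.

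**Step 3: The classifier is uninformative.** Let $T$ be the final transcript, and draw $U'$ independently from the $\mathbb P$-posterior given $T$. Its columns are observable. By Lemma 5 and (2), $\|U_k^TU_k'\|\to0$ in probability.

Let $A$ be a decision region of $\hat c$, viewed as a cone in $\mathbb R^D$. Fix $a\in\mathbb R^d$, put $b=\sqrt\lambda U_ka$ and $b'=\sqrt\lambda U_k'a$, and define
$$\phi(b)=\int_A\big(e^{\langle b,z\rangle-|b|^2/2}-1\big)\,d\gamma(z).$$
The Cauchy–Schwarz inequality in $L^2(\gamma)$ gives
$$\big(\mathbb E[\,|\phi(b)|\mid T]\big)^2\le\mathbb E\big[\mathrm{sign}(\phi(b)\phi(b'))\,(e^{\langle b,b'\rangle}-1)\mid T\big].$$
The expectation of the right side tends to zero by bounded convergence. Since $|\phi|\le1$, we may average over Gaussian $a$ to get $\mathbb E|\int_A\ell_k\,d\gamma-\gamma(A)|\to0$. The $\gamma$-measures of the decision regions sum to one, so $\mathbb E\,\mathrm{acc}(\hat c)\to1/K$. ∎

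### A.3 A Lemma for Theorem 2

Condition on the tags. With probability $1-o(1)$, each block contains $(1+o(1))N/(KD)=N^{1-o(1)}$ points of each cluster. Different blocks are then independent. Let $\mathcal S=\sum_k\mathcal S_k$. For a unit vector $x$, put
$$\mathcal V=\mathcal S+\mathbb Rx,\qquad q=|P_{\mathcal S}x|^2,\qquad p_l=|P_lx|^2,\qquad b_l=\frac{\lambda(P_lx-p_lx)}{1+\lambda p_l}.$$

**Lemma 7.** A probe at $x$ can be written as $z=\rho(x+b_k)+w+u+e$, with random $\rho>0$ and $k$, so that the following hold uniformly in $x$.

1. We have $\mathbb Ep_k\ge(1-o(1))q/K$.
2. Given a $\sigma$-field that determines $(\rho,k)$, the vector $w$ is centered Gaussian on $\mathcal V\cap x^\perp$. Outside probability $O(D^{-2})$, its conditional covariance lies between $I/2$ and $CI$, and
$$\rho^2=2L\big(1+\lambda\max_lp_l+o(1)\big),\qquad p_k=\max_lp_l-o(1).$$
3. We have $|u|\le\sqrt D$. The direction of $u$ is uniform in $\mathcal V^\perp$ and independent of $|u|$ and the other variables.
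4. The vector $e$ lies in $\mathcal V$. Its norm is at most $D^{-1+o(1)}$ outside probability $D^{-1+o(1)}$, and at most $CL$ outside negligible probability.

*Proof.* Write an unnormalized point of cluster $l$ as $\xi x+w^0+u^0$, with $w^0\in\mathcal V\cap x^\perp$ and $u^0\in\mathcal V^\perp$. Then $\xi\sim\mathcal N(0,1+\lambda p_l)$. Given $\xi$, the vector $w^0$ is Gaussian with mean $\xi b_l$ and covariance between $I$ and $(1+\lambda)I$. The vector $u^0$ is independent and standard Gaussian. Outside negligible probability, all points of the block have $|\xi|,|w^0|\le L$ and $|u^0|^2=(1+o(1))D$.

Give each point the auxiliary score $\sqrt D|\xi|/|u^0|$. Let $\rho$ be the largest auxiliary score and $k$ the label of its point. For this point, set $w=\sqrt D\,\mathrm{sign}(\xi)(w^0-\xi b_k)/|u^0|$. Conditioning on all $\xi$ and $|u^0|$ proves part 2, by the usual tail bounds for Gaussian maxima and $\log D=o(L)$.

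A point's chance of having the largest auxiliary score is nondecreasing in $p_l$. Hence $\mathbb Ep_k$ is at least the average of $p_l$ over the block. By A3, $\sum_lp_l\ge(1-o(1))q$, which proves part 1.

Let $u$ be the component of the actual probe in $\mathcal V^\perp$. Selection ignores the directions of the $u^0$, so part 3 holds. This also defines $e$.

The actual score increases with $\xi^2/(|u^0|^2+|w^0|^2)$. The two winners thus agree unless the top two auxiliary scores are within a factor $1+\eta$, where $\eta=CL^2/D$. For an auxiliary score $X$, given $|u^0|$, and for $M\le CL$, the Gaussian hazard rate bound gives
$$\mathbb P[M<X\le(1+\eta)M]\le C\eta L^2\,\mathbb P[X>M].$$
Take $M$ to be the largest other score and sum over the points. The winners differ with probability $O(L^4/D)$, in which case $|e|\le CL$. When they agree, only the normalization differs, and $|e|=O(L^3/D)$. ∎

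### A.4 Proof of Theorem 2

Fix small $\varepsilon',\mu_0>0$. Choose $m$ so that $\mu=2\theta^2Lm/D$ is asymptotic to $\mu_0$ in case (a) and to $\omega$ in case (b). In both cases $\mu=O(L)$ and $m=D^{1-o(1)}$. Put
$$r_1=\Big\lceil\frac{(1+2\varepsilon')\log D}{\log(1+\mu)}\Big\rceil+2,$$
and let $r_2$ be a large constant. Then $r_1\to\infty$, and the number of probes is
$$r_1m+r_2m'=(1+2\varepsilon'+o(1))\frac{\mu}{\log(1+\mu)}\,Q^*.$$
The stated budgets are met when $\varepsilon'$ and $\mu_0$ are small. There are at most $D$ probes and $O(\log D)$ rounds. With probability $1-o(1)$, the estimates in part 2 of Lemma 7 hold for every probe, and $\sum|e|\le D^{1/4}$ over the entire run.

**Step 1: One update.** Suppose $q\le1/2$, and let $\tilde x$ be the vector (1). Put $f=P_{\mathcal S}x/\sqrt q$. If $q=0$, take any unit $f\in\mathcal S$; in that case all $b_k$ vanish. Otherwise,
$$\langle f,b_k\rangle=\frac{\lambda p_k(1-q)}{(1+\lambda p_k)\sqrt q},\qquad|b_k|\le\lambda\sqrt q.$$
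Hoeffding's inequality gives $\sum_ip_{k_i}\ge(1-o(1))mq/K$. Markov's inequality gives $|\sum_iw_i|^2\le m\sqrt D$. Chebyshev's inequality gives $|\sum_iu_i|^2\le(1+o(1))mD$, since the cross terms have variance $O(m^2D)$. These bounds fail with probability $O(D^{-1/2})$ per round. Consequently,
$$\langle f,\tilde x\rangle\ge\sqrt q\,\big[1+\mu(1-Cq-o(1))\big]+\sqrt{\mu/D}\,(sZ-o(1)),\tag{10}$$
$$|\tilde x|^2\le(1+\mu)(1+C\mu q+o(1)).\tag{11}$$
Here $s\in[1/2,C]$, and $Z$ is standard normal given $s$ and the past.

**Step 2: Reaching constant overlap.** Write $q_j=|P_{\mathcal S}x_j|^2$, $A_j=\sqrt{Dq_j}$ and $F=\sqrt{1+\mu}$. Note that $F$ is bounded away from one. Choose a sufficiently small constant $\iota>0$. While $(1+\mu)q_j\le\iota$, (10) and (11) imply
$$A_{j+1}\ge(F^{1-\varepsilon'}+\iota)A_j+s_jZ_j-o(1),\qquad c\le s_j\le C.$$

For any fixed $A$, each such round has probability at least $c(A)>0$ of reaching $A_{j+1}\ge A$. The waiting time is therefore bounded in probability. From then on, the probability that some round in this range fails to multiply $A_j$ by at least $F^{1-\varepsilon'}$ is at most
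$$\sum_{i\ge0}C\big(\iota AF^{(1-\varepsilon')i}\big)^{-2}=O(A^{-2}).$$
Since $A$ is arbitrary and $A_j\le\sqrt D$, with probability $1-o(1)$ some $j\le r_1-2$ has $(1+\mu)q_j>\iota$.

If this $q_j$ is at most $\iota$, then (10) gives $\langle f,\tilde x\rangle\ge(1+\mu)\sqrt{q_j}/2$ with probability $1-o(1)$. Also, (11) gives $|\tilde x|^2\le C(1+\mu)^2q_j/\iota$. Hence $q_{j+1}\ge c\iota$. In either case, some probed iterate has $\max_lp_l\ge c$. By parts 2 and 4 of Lemma 7, Step 2 of the algorithm maximizes $\max_lp_l$ over the probed iterates up to $o(1)$.

**Step 3: Entering one subspace.** In Stage 2, let $M$ be the matrix with columns $\rho_i(x+b_{k_i})$. It has rank at most $K$. By Lemma 7 and F5, the matrix of probes differs from $M$ by $O(\sqrt D)$ in operator norm, with probability $1-o(1)$. Its best rank-$K$ approximation therefore differs from $M$ by $O(\sqrt D)$ in Frobenius norm.

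A random column thus has error $O(\sqrt{D/m'})=o(\sqrt L)$ in probability, while every column of $M$ has norm at least $\sqrt L$. Since $x+b_k$ is proportional to $x+\lambda P_kx$, the new iterate is
$$\frac{x+\lambda P_kx}{|x+\lambda P_kx|}+o(1),\qquad\text{where }p_k=\max_lp_l-o(1).$$
The exact map multiplies $p_k/(1-p_k)$ by $(1+\lambda)^2$. A constant number $r_2$ of repetitions therefore brings $\max_kp_k$ within any prescribed distance of one. By A3, the other $p_l$ are then correspondingly small.

Finally, for a fresh point of cluster $l$, the variable $\sqrt D\langle x,y\rangle$ is asymptotically $\mathcal N(0,1+\lambda p_l)$. Step 4 of the algorithm is the likelihood ratio test between variances $1+\lambda$ and $1$. Match label 1 to the cluster that was found and label 2 to any other cluster. For large $r_2$, the accuracy is at least $(1+\Delta)/K-\varepsilon$. ∎

## References

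* J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.
* H. Black and G. So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352, 2026.
* H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
* D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 1988.
* Y. Chikuse. *Statistics on Special Manifolds*. Springer, 2003.
* K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
* I. Diakonikolas, D. Kane and M. Ma. Active learning of general halfspaces: label queries vs membership queries. arXiv:2501.00508, 2025.
* E. Dyer, A. Sankaranarayanan and R. Baraniuk. Greedy feature selection for subspace clustering. *JMLR*, 2013.
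* H. Föllmer. An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*, 1985.
* K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inf. Theory*, 1975.
* R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*, 2015.
* P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
* J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
* G. Li and Y. Gu. Theory of spectral method for union of subspaces-based random geometry graph. *ICML*, 2021.
* W. Li, J. Hannig and S. Mukherjee. Subspace clustering through sub-clusters. arXiv:1811.06580, 2018.
* H. Liu, P. Wang and L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766, 2026.
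* D. Park, C. Caramanis and S. Sanghavi. Greedy subspace clustering. *NeurIPS*, 2014.
* D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 2007.
* X. Peng, L. Zhang and Z. Yi. Scalable sparse subspace clustering. *CVPR*, 2013.
* I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
* M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221, 2018.
* P. Wang, H. Liu, A. M.-C. So and L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. *ICML*, 2022.
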